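# The Cost of the Gibbs Error: Four Complexity Classes of Tame Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs error of a linear classifier under a product posterior is the probability of a halfspace. It has a closed form for Gaussian and Laplace posteriors, and is #P-hard for uniform ones. We determine how the cost of computing it to additive error $2^{-b}$ grows with $b$, for every *tame* coordinate distribution. Roughly, this means finitely many singular points, all rational and of algebraic type, and elsewhere an efficiently computable analytic density obeying power-law bounds in complex sectors.

With at most one singular point the problem takes polynomial time. With two or more it is #P-hard, and up to a polynomial factor it takes time $2^{\Theta(\sqrt b)}$, $2^{\Theta(\sqrt{b\log b})}$ or $2^{\Theta(b)}$, according to whether the distribution has no atom, one atom or several. The algorithms are deterministic, and the matching lower bounds assume the Exponential Time Hypothesis (ETH).

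We also compute the volume of a cube cut by any fixed number of halfspaces, to relative error $\varepsilon$, in time $2^{O(\sqrt{\log(1/\varepsilon)})}$ times a polynomial. Earlier approximation schemes pay a power of $1/\varepsilon$. Under ETH, the new dependence is optimal up to the constant in the exponent.

## 1 Introduction

A PAC-Bayes bound becomes a learning algorithm once its two terms can be computed. For product distributions the KL term is a sum of one-dimensional integrals. The other term, the Gibbs error, is a $d$-dimensional integral. If the weights are $\omega_k=\mu_k+\sigma_kZ_k$, with $Z_k$ drawn independently from a law $\nu$, the error on an example $(\boldsymbol x,y)$ is

$$\Pr\big(y(\boldsymbol\omega\cdot\boldsymbol x)\le0\big)=\Pr\Big(\sum_{k=1}^d y\sigma_kx_kZ_k\le-y(\boldsymbol\mu\cdot\boldsymbol x)\Big).$$

For Gaussian $\nu$ the sum is again Gaussian, which underlies the bounds and algorithms of [15, 6]. Noy and Crammer [18] replaced the Gaussian by the Laplace distribution in order to obtain robust boosting-like algorithms. This distribution is not stable, yet they derived a closed form with only $d$ terms, for inputs with distinct $|x_k|$ [18, Lemma 3]. The analogous formula for the uniform distribution has $2^d$ terms, and evaluating it is #P-hard [2].

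We ask which distributions can take the place of the Laplace distribution, and what the others cost. The relevant property turns out to be that the Laplace density has only one kink. Among tame distributions, all those with at most one singular point admit polynomial-time algorithms, with or without a closed form, and a second singular point always makes the problem #P-hard. The hard distributions split into three classes. In two of them, the cost of accuracy $\varepsilon$ grows more slowly than every power of $1/\varepsilon$.

Section 2 states the classification, Section 3 the algorithms, and Section 4 the lower bounds. The proofs appear in the appendices.

## 2 Tame Distributions

Fix a law $\nu$ on $\mathbb R$. The input of the problem $\mathrm{Gibbs}(\nu)$ consists of $\boldsymbol x\in\mathbb Q^d$ and $\tau\in\mathbb Q$, written in binary with total length $L$, and a precision $b\ge2$, written in unary. The output is a rational number within $2^{-b}$ of

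$$\Pr\Big(\sum_{k=1}^dx_kZ_k\le\tau\Big),\qquad Z_1,\dots,Z_d\ \text{i.i.d. with law }\nu .$$

All algorithms are deterministic, and time is counted in bit operations. We write poly for a quantity bounded by a polynomial in $L$ and $b$. This polynomial, and all implicit constants, may depend on the data declared fixed.

A point is *singular* for $\nu$ if the distribution function is not real analytic there. In particular, atoms are singular.

**Definition 1** *Let $\nu=\sum_{j=1}^sp_j\delta_{a_j}+f(z)\,dz$, with rational breakpoints $a_1<\dots<a_s$ and masses $p_j\ge0$. For $z\in\mathbb C$ put $\rho(z)=\min_j|\operatorname{Re}z-a_j|$. We call $\nu$ piecewise analytic if, for some $C>0$ and rational $\gamma,\kappa\in(0,1]$, the following hold.*

*(A1) The density $f$ extends holomorphically to $\Omega=\{z:|\operatorname{Im}z|<2\kappa\rho(z)\}$, where*
$$|f(z)|\le C\min\{\rho(z)^{\gamma-1},\rho(z)^{-\gamma-1}\}.$$

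*(A2) The masses $p_j$, and the values $f(z)$ for $z\in\Omega\cap\mathbb Q[i]$, can be computed to within $2^{-b}$ in time polynomial in $b$ and the length of $z$.*

*We call $\nu$ tame if, in addition, the breakpoints are exactly its singular points (or the single point $0$ if it has none), and:*

*(A3) For some integer $q\ge1$, on each side of each breakpoint the density has a convergent expansion $f(a_j\pm u)=\sum_{n\ge1}c^\pm_{jn}u^{n/q-1}$ for small $u>0$.*

Many standard priors are tame, and Appendix I lists examples. Recall that ETH states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$ [13]. Our main result is the following.

**Theorem 2** *Let $\nu$ be a fixed tame distribution. The complexity of $\mathrm{Gibbs}(\nu)$ is as follows.*

| Class | Singular points of $\nu$ | Achievable time | Impossible under ETH |
|---|---|---|---|
| I | at most one | poly | |
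| II | at least two, and no atom | $2^{O(\sqrt b)}\,$poly | $2^{o(\sqrt b)}\,$poly |
| III | at least two, and exactly one atom | $2^{O(\sqrt{b\log b})}\,$poly | $2^{o(\sqrt{b\log b})}\,$poly |
| IV | at least two atoms | $2^{O(b)}\,$poly | $2^{o(b)}\,$poly |

*In classes II–IV the problem is #P-hard under polynomial-time Turing reductions.*

For example, the Laplace, logistic and Student distributions are in class I. The uniform and Huber distributions are in class II. A spike with a uniform slab is in class III, and a clipped Gaussian is in class IV.

## 3 Algorithms

We first write the characteristic function $\phi(t)=\mathrm E\,e^{itZ}$ as a sum with one oscillation per breakpoint. Let

$$\Sigma=\{t\in\mathbb C:\ \operatorname{Re}t>0,\ |\operatorname{Im}t|\le\tfrac\kappa2\operatorname{Re}t\}.$$

**Lemma 3** *Let $\nu$ be piecewise analytic. There are functions $A_1,\dots,A_s$, holomorphic on a neighborhood of $\Sigma$, such that*

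$$\phi(t)=\sum_{j=1}^se^{ia_jt}A_j(t)\qquad(t>0),\tag1$$

$$|A_j(t)|\le C_0,\qquad|A_j(t)-p_j|\le C_0|t|^{-\gamma}\qquad(t\in\Sigma).\tag2$$

*The constant $C_0\ge1$ depends only on $C,\gamma,\kappa$. For $t\in\Sigma\cap\mathbb Q[i]$, the value $A_j(t)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the length of $t$.*

Fourier inversion requires integrating $\prod_k\phi(x_kt)$ over an exponentially long range. Call a factor *slow* where $|x_kt|\le R$, and *fast* otherwise. A mesh of $R\cdot$poly points resolves all the slow factors. If $K$ factors are fast, we expand them by (1) and integrate the $s^K$ resulting oscillations in closed form.

When $s=1$ the expansion has a single term. When there are no atoms, every fast factor is $O(R^{-\gamma})$, so the product is negligible unless $K=O(b/\log R)$. The cost is then about $R\cdot s^{O(b/\log R)}$, and we choose $\log R\approx\sqrt b$.

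The method applies to several halfspaces at once, which covers the multiclass Gibbs error with a fixed number of classes. It also allows the coordinates to have different laws.

**Theorem 4** *Fix $m,s,C,\gamma,\kappa$. Let $Z_1,\dots,Z_d$ be independent and piecewise analytic with these constants, each with at most $s$ breakpoints, all lying in $[-\Lambda,\Lambda]$, where $\Lambda\ge1$. The input consists of $\boldsymbol x_1,\dots,\boldsymbol x_d,\boldsymbol\tau\in\mathbb Q^m$, the breakpoints, and descriptions of the laws from which one fixed polynomial-time algorithm performs the evaluations in (A2). Let poly also include polynomial dependence on $\Lambda$. Then the probability that $\sum_kZ_k\boldsymbol x_k\le\boldsymbol\tau$ coordinatewise can be computed to within $2^{-b}$ in time*

1. *poly, if every $Z_k$ has a single breakpoint;*
2. *$2^{O(\sqrt b)}\,$poly, if no $Z_k$ has an atom;*
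3. *$2^{O(\sqrt{b\log b})}\,$poly, if every $Z_k$ has at most one atom, of mass at most a fixed $p<1$;*
4. *$2^{O(b)}\,$poly, if $m=1$.*

For the uniform distribution, exponential tilting converts additive error into relative error.

**Theorem 5** *Fix $m\ge1$. Given $\boldsymbol x_1,\dots,\boldsymbol x_d,\boldsymbol\tau\in\mathbb Q^m$, with entries of arbitrary sign and total length $L$, and given $\varepsilon\in(0,1/2)$, the volume*

$$V=\operatorname{vol}\Big\{\boldsymbol z\in[0,1]^d:\ \sum_kz_k\boldsymbol x_k\le\boldsymbol\tau\Big\}$$

*can be computed to within a factor $1\pm\varepsilon$ in time $2^{O(\sqrt{\log(1/\varepsilon)})}L^{O(1)}$. Under ETH, time $2^{o(\sqrt{\log(1/\varepsilon)})}L^{O(1)}$ is impossible, already for $m=1$.*

In particular, relative error $L^{-\log L}$ is attainable in polynomial time.

## 4 Lower Bounds

The lower bounds rest on the fact that every singular point contributes a power of $t$ to (1).

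**Lemma 6** *Let $a_j$ be a singular point of a tame distribution. There are $c_j\in\mathbb C\setminus\{0\}$ and $\beta_j\ge0$ such that*

$$A_j(t)=c_jt^{-\beta_j}\big(1+O(t^{-1/q})\big)\qquad(t\ge1).$$

*If $a_j$ is an atom then $\beta_j=0$ and $c_j=p_j$. Otherwise $\beta_j>0$.*

The singularities of $\sum_kx_kZ_k$ lie at weighted sums of singular points of $\nu$. We choose the weights so that all solutions of a subset-sum instance contribute almost identical singularities at one point $\tau$. A finite difference of high order at $\tau$ suppresses everything else, and so counts the solutions.

**Theorem 7** *Let $\nu$ be tame with at least two singular points. Given integers $u_1,\dots,u_n,w\in[0,2^n)$, the number of sets $I\subseteq\{1,\dots,n\}$ with $\sum_{i\in I}u_i=w$ can be computed in polynomial time with an oracle for $\mathrm{Gibbs}(\nu)$. It suffices to call the oracle with precision*

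$$b=\begin{cases}O(n^2)&\text{in class II},\\ O(n^2/\log n)&\text{in class III},\\ O(n)&\text{in class IV}.\end{cases}$$

## 5 Related Work and Discussion

Dyer and Frieze [2] proved that the volume of a cube cut by one halfspace is #P-hard; see also Khachiyan [14]. Their proof recovers a knapsack count from the polynomial pieces of the volume function. Theorem 7 follows this idea for distributions with no piecewise polynomial structure, and controls the number of bits required. The reduction for class III passes through a $k$-SUM problem, whose hardness under ETH was shown by Pătraşcu and Williams [19].

Deterministic approximation schemes are known for counting knapsack solutions [8], for sums of independent variables [16], and for the volume of knapsack polytopes [1]. Pseudorandom generators are known for functions of halfspaces under product distributions [9], and general convex bodies admit randomized volume algorithms [3]. The running times in these works grow at least like a power of $1/\varepsilon$. Part 4 of Theorem 4 is the standard rounding argument behind [8, 16], included for completeness. To our knowledge, the rates in classes II and III, the classification, and Theorem 5 are new.

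The analytic tools are classical. Numerical inversion of characteristic functions goes back to [7, 12]. Integrating a polynomial approximant against an oscillation is Filon's method [5]. The contour in Lemma 3 is of the kind used in numerical steepest descent [11], and Lemma 6 is an instance of Watson's lemma [4].

Our results concern the dependence on accuracy. We have not optimized the polynomial factors, and claim no improvement when $\varepsilon$ is constant. The lower bounds use weights with many bits, and they do not determine the constants in the exponents.

## References

[1] E. Ando and S. Kijima. An FPTAS for the volume computation of 0-1 knapsack polytopes based on approximate convolution. *Algorithmica*, 76, 2016.

[2] M. Dyer and A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.*, 17, 1988.

[3] M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38, 1991.

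[4] A. Erdélyi. *Asymptotic Expansions*. Dover, 1956.

[5] L. N. G. Filon. On a quadrature formula for trigonometric integrals. *Proc. Roy. Soc. Edinburgh*, 49, 1928.

[6] P. Germain, A. Lacasse, F. Laviolette and M. Marchand. PAC-Bayesian learning of linear classifiers. *ICML*, 2009.

[7] J. Gil-Pelaez. Note on the inversion theorem. *Biometrika*, 38, 1951.

[8] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala and E. Vigoda. An FPTAS for #Knapsack and related counting problems. *FOCS*, 2011.

[9] P. Gopalan, R. O'Donnell, Y. Wu and D. Zuckerman. Fooling functions of halfspaces under product distributions. *CCC*, 2010. arXiv:1001.1593.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] D. Huybrechs and S. Vandewalle. On the evaluation of highly oscillatory integrals by analytic continuation. *SIAM J. Numer. Anal.*, 44, 2006.

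[12] J. P. Imhof. Computing the distribution of quadratic forms in normal variables. *Biometrika*, 48, 1961.

[13] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63, 2001.

[14] L. Khachiyan. Complexity of polytope volume computation. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.

[15] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

[16] J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Oper. Res. Lett.*, 42, 2014.

[17] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

[18] A. Noy and K. Crammer. Robust forward algorithms via PAC-Bayes and Laplace distributions. *AISTATS*, 2014, with supplementary material.

[19] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

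## A Proof of Lemma 3

**Proof:** Put $\omega_\pm=1\pm i\kappa$. Let $\ell_j^+$ and $\ell_j^-$ be half the distances from $a_j$ to the next breakpoint on the right and on the left, or $\infty$ if there is none. Define

$$A_j(t)=p_j+\sum_\pm\omega_\pm\int_0^{\ell_j^\pm}f(a_j\pm\omega_\pm u)\,e^{\pm i\omega_\pm ut}\,du.\tag3$$

The paths $a_j\pm\omega_\pm u$ lie in $\Omega$ and in the upper half-plane, and $\rho=u$ along them. Paths from adjacent breakpoints meet above the midpoint.

For $t>0$, Cauchy's theorem moves the integral of $f(z)e^{itz}$ from each real interval onto these paths. By (A1), a vertical connecting segment with $\rho=u$ contributes $O(\min\{u^\gamma,u^{-\gamma}\})$, which vanishes as $u\to0$ and as $u\to\infty$. This proves (1).

The integrals in (3) are holomorphic for $|\operatorname{Im}t|<\kappa\operatorname{Re}t$. For $t\in\Sigma$ we have

$$\operatorname{Re}(\pm i\omega_\pm t)=-\kappa\operatorname{Re}t\mp\operatorname{Im}t\le-\tfrac\kappa2\operatorname{Re}t .\tag4$$

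Therefore,

$$|A_j(t)-p_j|\le2\sqrt2\,C\int_0^\infty\min\{u^\gamma,u^{-\gamma}\}\,e^{-\kappa u\operatorname{Re}t/2}\,\frac{du}u=O\big(\min\{1,|t|^{-\gamma}\}\big),$$

which gives (2). For the evaluation we use an auxiliary lemma. Let $\Delta_m=\{\boldsymbol u\ge0:\sum_iu_i\le1\}\subset\mathbb R^m$.

**Lemma 8** *Fix $m$. Let $G$ be holomorphic on a neighborhood of the polydisc $\{\boldsymbol u\in\mathbb C^m:|u_i|\le4\}$, and bounded on the polydisc by $2^B$, where $B\ge1$. Let $\boldsymbol\lambda\in\mathbb Q^m$. Then $\int_{\Delta_m}G(\boldsymbol u)e^{i\boldsymbol\lambda\cdot\boldsymbol u}d\boldsymbol u$ can be computed to within $2^{-b}$ from approximate values of $G$ at points of $\mathbb Q[i]^m$. The time, the number of values and their precision are polynomial in $B$, $b$ and the length of $\boldsymbol\lambda$.*

Restricting (3) to $2^{-P}\le u\le2^P$ changes it by $O(2^{-\gamma P})$, so we take $P=O(b)$. Partition the remaining range into $O(P)$ intervals $[c,c+h]$ with $h\le\kappa c/100$.

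On the disc $|u-c|\le4h$, the point $a_j\pm\omega_\pm u$ moves by at most $0.06\kappa c$. It thus stays in $\Omega$, with $\rho\ge0.94c$. By (4), the exponent in (3) has real part at most $-\frac\kappa2c\operatorname{Re}t+0.06\kappa c|t|\le0$ on this disc. The integrand is therefore bounded by $2^{O(P)}$, and we apply Lemma 8, with $m=1$ and $\lambda=0$, to each interval. ■

## B Proof of Lemma 8

**Proof:** The Taylor coefficients of $G$ at the origin satisfy $|g_\alpha|\le2^B4^{-|\alpha|}$. Keeping only the multi-indices $\alpha\in\{0,\dots,N-1\}^m$ changes $G$ on $\Delta_m$ by $O(2^B4^{-N})$.

Sample $G$ at the $N^m$ points whose coordinates are twice an $N$th root of unity. The discrete Fourier transform of the samples returns, for each retained $\alpha$, the sum of $2^{|\alpha'|}g_{\alpha'}$ over $\alpha'\equiv\alpha\pmod N$. The total error from the terms $\alpha'\ne\alpha$ is $O(2^{B-N})$. Hence $N=O(B+b)$ suffices. By Cauchy's estimate on the derivatives of $G$, the sample points may be rounded to polynomially many bits.

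It remains to compute $\int_{\Delta_m}\boldsymbol u^\alpha e^{i\boldsymbol\lambda\cdot\boldsymbol u}d\boldsymbol u$. We integrate one variable at a time, by the power rule if its current frequency is zero and by parts otherwise. The frequencies are rational, so this test is exact. The result is a sum of at most $2^m$ terms $ce^{i\theta}$, where $c\in\mathbb Q[i]$ and $\theta\in\mathbb Q$ have polynomial length. These terms can be evaluated to polynomially many bits in polynomial time. ■

## C Proof of Theorem 4

**Proof:** It is enough to achieve error $O(2^{-b})$, and we may assume that $b$ exceeds any given constant.

By (A1), the continuous part of each law gives mass $O(|I|^\gamma)$ to an interval $I$, and $\Pr(|Z_k|>\Lambda+u)=O(u^{-\gamma})$. Conditioning on all variables but one, we get for nonzero real weights $y_k$,

$$\Pr\Big(\sum_ky_kZ_k\in I\text{ and some }Z_k\text{ is not at a breakpoint}\Big)=O\Big(\sum_k(|I|/|y_k|)^\gamma\Big).\tag5$$

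We first prove parts 1–3.

**Truncated inversion.** Write $\boldsymbol S=\sum_kZ_k\boldsymbol x_k$. For an integer $P$, put $\tau_l'=\tau_l+2^{-P}$ and

$$H(u)=\frac12-\frac1{2\pi i}\int_{4^{-P}\le|t|\le4^P}e^{itu}\,\frac{dt}t=\frac12-\frac1\pi\int_{4^{-P}}^{4^P}\frac{\sin tu}t\,dt .$$

We have $|H|\le2$. For $2^{-P}\le|u|\le2^P$, the two omitted parts of the sine integral are at most $2^{-P}$ and $2^{1-P}$ in absolute value. Thus $H(S_l-\tau_l')$ is within $2^{-P}$ of $\mathbf 1[S_l\le\tau_l]$, unless

$$\tau_l<S_l<\tau_l+2^{1-P}\qquad\text{or}\qquad|S_l-\tau_l'|>2^P .$$

Let $D$ be a common denominator, of polynomial length, of the $\tau_l$ and of all products of an entry $x_{kl}$ with a breakpoint of $Z_k$. If $2^{1-P}\le1/D$, the first event cannot occur when all $Z_k$ with $x_{kl}\ne0$ are at breakpoints. By (5) and the tail bound, some $P=$ poly, with $P\ge b$, gives both events probability at most $2^{-b}$.

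It now suffices to compute $\mathrm E\prod_lH(S_l-\tau'_l)$. Expanding the product reduces this to

$$\int_{\mathcal T}e^{-i\boldsymbol\tau'\cdot\boldsymbol t}\prod_k\phi_k(\boldsymbol x_k\cdot\boldsymbol t)\,\frac{d\boldsymbol t}{t_1\cdots t_m},\qquad\mathcal T=\{\boldsymbol t:4^{-P}\le|t_l|\le4^P\text{ for all }l\},\tag6$$

and to the same integral for each subset of the $m$ coordinates. Here $\phi_k$ is the characteristic function of $Z_k$. We treat (6), omitting the factors with $\boldsymbol x_k=0$.

The measure $d\boldsymbol t/|t_1\cdots t_m|$ has total mass $O(P^m)$ on $\mathcal T$. We may therefore change $\prod_k\phi_k$ by $2^{-b'}$ at every point, where $b'=b+\lceil m\log_2P\rceil$.

Choose $P'=$ poly, with $P'\ge2P$, such that $|\boldsymbol x_k\cdot\boldsymbol t|\le2^{P'}$ on $\mathcal T$, and such that the slabs $|\boldsymbol x_k\cdot\boldsymbol t|<2^{-P'}$ have total measure at most $2^{-b}$. We discard these slabs.

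**The mesh.** Let $R\ge1$ be an integer to be chosen below, and let $N_0=\lceil20m/\kappa\rceil$. Form a set of cut points by dividing each dyadic interval of $[2^{-P'},2^{P'}]$ into $N_0$ equal parts, and adding $1,\dots,R$.

For every form $\xi(\boldsymbol t)=t_l$ or $\xi(\boldsymbol t)=\boldsymbol x_k\cdot\boldsymbol t$, and every cut point $c$, take the hyperplanes $\xi=\pm c$. Triangulate the cells of this arrangement that make up the remaining domain. Since $m$ is fixed, this takes time $(R\cdot\text{poly})^{O(1)}$ and yields simplices with rational vertices of polynomial length.

On each simplex, every form $\xi$ has constant sign and varies by at most $\min|\xi|/N_0$. Call an index $k$ *fast* if $|\boldsymbol x_k\cdot\boldsymbol t|\ge R$ throughout the simplex. Otherwise call it *slow*. The form of a slow index varies by at most $1$.

Fix a simplex with vertices $\boldsymbol v_0,\dots,\boldsymbol v_m$. Replacing $(Z_k,\boldsymbol x_k)$ by $(-Z_k,-\boldsymbol x_k)$ where necessary, we assume that all $\boldsymbol x_k\cdot\boldsymbol t$ are positive on it. Substitute $\boldsymbol t=\boldsymbol v_0+\sum_iu_i(\boldsymbol v_i-\boldsymbol v_0)$. For complex $|u_i|\le4$,

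$$|\xi(\boldsymbol t)-\xi(\boldsymbol v_0)|\le\frac{4m}{N_0}|\xi(\boldsymbol v_0)|\le\frac\kappa5|\xi(\boldsymbol v_0)| .$$

On this polydisc, then, $\boldsymbol x_k\cdot\boldsymbol t\in\Sigma$ and $|t_l|\ge4^{-P}/2$. For a slow index we also have $|\operatorname{Im}(\boldsymbol x_k\cdot\boldsymbol t)|\le4m$. Formula (1) thus extends the slow factor holomorphically, with the bound $sC_0e^{4m\Lambda}$.

Expand the fast factors by (1), writing $a_{kj}$ and $A_{kj}$ for the breakpoints and amplitudes of $Z_k$. Each choice $\sigma$ of one breakpoint per fast index gives a term

$$\exp\Big\{i\Big(\sum_{k\text{ fast}}a_{k\sigma_k}\boldsymbol x_k-\boldsymbol\tau'\Big)\cdot\boldsymbol t\Big\}\times\frac{\prod_{k\text{ fast}}A_{k\sigma_k}(\boldsymbol x_k\cdot\boldsymbol t)\prod_{k\text{ slow}}\phi_k(\boldsymbol x_k\cdot\boldsymbol t)}{t_1\cdots t_m}.\tag7$$

The fraction is holomorphic and bounded by $2^{\text{poly}}$ on the polydisc. By Lemmas 3 and 8, the integral of (7) over the simplex can be computed to polynomially many bits in polynomial time. It remains to choose $R$ and count the terms that must be integrated. Let $K$ be the number of fast indices.

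**One breakpoint.** Take $R=1$. There is one term per simplex, which proves part 1.

**No atoms.** Take $\log_2R=\lceil\sqrt{b'}\rceil$. By (2), each fast factor has modulus at most $sC_0R^{-\gamma}\le R^{-\gamma/2}$. The slow factors have modulus at most $1$ for real $\boldsymbol t$.

If $K\ge2b'/(\gamma\log_2R)$, the product is at most $2^{-b'}$ and we skip the simplex. Otherwise we integrate all the terms, of which there are at most $s^K=2^{O(\sqrt{b'})}$.

**At most one atom.** Take $\log_2R=\lceil\sqrt{b'\log_2b'}\rceil$. For each $k$, call the atom of $Z_k$ its *main* breakpoint, choosing arbitrarily if there is no atom. For a fast index,

$$\sum_j|A_{kj}|\le p+sC_0R^{-\gamma}\le\frac{1+p}2 .$$

We can therefore skip the simplex unless $K=O(b')$.

In that case, consider the terms in the expansion of $\prod_k\phi_k$ in which exactly $e$ indices choose a breakpoint other than the main one. Their total modulus is at most

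$$\binom Ke\big(sC_0R^{-\gamma}\big)^e\le R^{-\gamma e/2}.$$

Discarding all terms with $e>e_0=\lceil2b'/(\gamma\log_2R)\rceil$ costs at most $2^{-b'}$. The number of remaining terms is at most $(1+sK)^{e_0}=2^{O(\sqrt{b'\log b'})}$.

In the last two cases we may replace $b'$ by $b$ in the running time. Indeed, either $b'\le2b$, or $b'=O(\log P)$ and $2^{O(b')}=$ poly. This proves parts 2 and 3.

**Arbitrary atoms, $m=1$.** Put $\eta=2^{-b}/d$. By (A1), the breakpoints of $Z_k$, together with a grid of $(\Lambda/\eta)^{O(1)}$ rational points, cut the line into open intervals of mass $O(\eta)$. These masses can be computed as in Appendix A, integrating along the real axis. Move each mass to an endpoint of its interval, and round the masses to a rational probability vector. This changes the law by $O(\eta)$ in Kolmogorov distance.

Convolve the resulting laws of the $x_kZ_k$ one at a time. After each convolution, replace the current law by the empirical law of $\lceil1/\eta\rceil$ equally spaced quantiles. Convolution does not increase Kolmogorov distance, so the total error is $O(d\eta)$. The time is $2^{O(b)}\,$poly, which completes the proof. ■

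## D Pseudo-code for One Halfspace without Atoms

**Input:** Atomless laws as in Theorem 4, weights $x_k>0$ (signs are absorbed into the $Z_k$), threshold $\tau$, precision $b$

**Initialization:** $P,\tau',b'$ as in Appendix C, $\ R=2^{\lceil\sqrt{b'}\rceil}$, $\ I=0$

**Loop** over the intervals of the mesh of $[4^{-P},4^P]$:

- Set: $\mathcal K=\{k:x_kt\ge R\text{ throughout the interval}\}$
- If $|\mathcal K|\ge2b'/(\gamma\log_2R)$, skip the interval
- Otherwise, for each choice $(\sigma_k)_{k\in\mathcal K}$, integrate (7) by Lemma 8 and add the result to $I$

**Output:** $\frac12-\frac1\pi\operatorname{Im}I$

## E Proof of Theorem 5

**Proof:** Relative error $\varepsilon$ implies additive error $\varepsilon$, and the uniform distribution is in class II. The lower bound thus follows from Theorem 2.

For the algorithm, we express $V$ as the value of a log-concave density, tilt the density until this value is not small, and apply Theorem 4.

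**The volume as a density.** Constraints whose coefficients all vanish are dealt with directly, so assume there are none. By linear programming, find a rational $\boldsymbol z^0\in(0,1)^d$ of polynomial length that satisfies all constraints strictly. If no such point exists, then $V=0$.

Choose an integer $U$ of polynomial length with $U>|\tau_l|+\sum_k|x_{kl}|$ for all $l$. Put $N=d+m$ and $\boldsymbol x_{d+l}=U\boldsymbol e_l$. For $\boldsymbol z$ uniform on $[0,1]^N$, the vector $\boldsymbol Y=\sum_{k\le N}z_k\boldsymbol x_k$ has the log-concave density

$$g(\boldsymbol y)=U^{-m}\Pr\Big(\boldsymbol y-\sum_{k\le d}z_k\boldsymbol x_k\in[0,U]^m\Big),$$

and $V=U^mg(\boldsymbol\tau)$. Considering a small cube around $\boldsymbol z^0$ shows that $g\ge2^{-\text{poly}}$ on a ball of radius $2^{-\text{poly}}$ around $\boldsymbol\tau$.

**Tilting.** For $\boldsymbol\theta\in\mathbb R^m$, put $\lambda_k=\boldsymbol\theta\cdot\boldsymbol x_k$ and

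$$\Phi(\boldsymbol\theta)=\log\mathrm E\,e^{\boldsymbol\theta\cdot(\boldsymbol\tau-\boldsymbol Y)}=\boldsymbol\theta\cdot\boldsymbol\tau+\sum_k\log\frac{1-e^{-\lambda_k}}{\lambda_k},$$

where the fraction is $1$ at $\lambda_k=0$. Under the tilted law, the $z_k$ are independent with densities proportional to $e^{-\lambda_kz}$ on $[0,1]$. The density of $\boldsymbol Y$ becomes $g_{\boldsymbol\theta}(\boldsymbol y)=e^{\boldsymbol\theta\cdot(\boldsymbol\tau-\boldsymbol y)-\Phi(\boldsymbol\theta)}g(\boldsymbol y)$. Hence,

$$V=U^me^{\Phi(\boldsymbol\theta)}g_{\boldsymbol\theta}(\boldsymbol\tau),\qquad\nabla\Phi=\boldsymbol\tau-\mathrm E_{\boldsymbol\theta}\boldsymbol Y,\qquad\nabla^2\Phi=\operatorname{Cov}_{\boldsymbol\theta}\boldsymbol Y.\tag8$$

Let $\ell_k=\max\{1,|\lambda_k|\}$ and $r_k=\min\{1,|\lambda_k|\}$. Put $Z_k=\ell_kz_k$ if $\lambda_k\ge0$, and $Z_k=\ell_k(1-z_k)$ otherwise. Under the tilted law, $Z_k$ has density

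$$f_k(z)=c_ke^{-r_kz}\ \text{ on }[0,\ell_k],\qquad1\le c_k<2 .$$

Its variance lies between a positive absolute constant and $2$.

The lower bound on $g$ near $\boldsymbol\tau$ gives $\Phi(\boldsymbol\theta)\ge2^{-\text{poly}}\|\boldsymbol\theta\|-\text{poly}$. Since $\Phi(0)=0$, the convex function $\Phi$ attains its minimum in a ball of radius $2^{\text{poly}}$. On this ball, the last $m$ coordinates ensure that $\operatorname{Cov}_{\boldsymbol\theta}\boldsymbol Y\succeq2^{-\text{poly}}I$. Also, $\nabla^2\Phi\preceq2^{\text{poly}}I$ everywhere, so

$$\|\nabla\Phi(\boldsymbol\theta)\|^2\le2^{\text{poly}}\big(\Phi(\boldsymbol\theta)-\min\Phi\big).$$

The ellipsoid method [10] minimizes an efficiently computable convex function over a ball, to polynomially many bits, in polynomial time. It therefore yields a rational $\boldsymbol\theta$ with

$$\big\|(\operatorname{Cov}_{\boldsymbol\theta}\boldsymbol Y)^{-1/2}(\boldsymbol\tau-\mathrm E_{\boldsymbol\theta}\boldsymbol Y)\big\|\le1/9 .$$

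We use [17, Theorem 5.14], by which a log-concave density on $\mathbb R^m$ with mean zero and identity covariance is at least $2^{-8m}$ on the ball of radius $1/9$. It gives

$$g_{\boldsymbol\theta}(\boldsymbol\tau)\ge2^{-8m}(\det\operatorname{Cov}_{\boldsymbol\theta}\boldsymbol Y)^{-1/2}.\tag9$$

**Reduction to additive error.** Write $\boldsymbol Y-\boldsymbol\tau=\sum_kZ_k\boldsymbol v_k-\boldsymbol y$, where $\boldsymbol v_k=\pm\boldsymbol x_k/\ell_k$ and $\boldsymbol y$ are rational. Choose a set $I$ of $m$ indices maximizing $D=|\det(\boldsymbol v_k)_{k\in I}|$. Then $D>0$, and the Cauchy–Binet formula gives $\det\operatorname{Cov}_{\boldsymbol\theta}\boldsymbol Y\le(2N)^mD^2$.

For $i\in I$, let $y_i$ and $S_i$ be the coordinates of $\boldsymbol y$ and of $\sum_{k\notin I}Z_k\boldsymbol v_k$ in the basis $(\boldsymbol v_i)_{i\in I}$. Conditioning on the variables outside $I$, and using (9),

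$$J:=D\,g_{\boldsymbol\theta}(\boldsymbol\tau)=\mathrm E\prod_{i\in I}f_i(y_i-S_i)\ \ge\ 2^{-8m}(2N)^{-m/2}.\tag{10}$$

The equality holds at the point $\boldsymbol\tau$ itself, because two log-concave versions of a density agree in the interior of its support. Next, for every real $u$,

$$f_i(u)=c_i\mathbf 1[u\ge0]-c_ie^{-r_i\ell_i}\big(1-\mathbf 1[u\le\ell_i]\big)-r_i\Pr(Z_i\le u).$$

Substituting in (10) writes $J$ as a combination, with bounded coefficients, of at most $4^m$ probabilities. Each is the probability that $(Z_1,\dots,Z_N)$ lies in an intersection of at most $m$ rational halfspaces. By the lower bound in (10), it suffices to compute them to within $O(2^{-b})$, where $b=\log_2(1/\varepsilon)+O(\log N)$.

Condition each $Z_k$ on being at most $\Lambda=\lceil b+\log N\rceil$. This changes the probabilities by at most $Ne^{-\Lambda}\le2^{-b}$. The conditioned laws have no atoms, and their two breakpoints lie in $[0,\Lambda]$. They satisfy (A1) with $C=2$ and $\gamma=\kappa=1$, since either the support is $[0,1]$ or $|f_k(z)|\le2e^{-\rho(z)}$.

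Part 2 of Theorem 4 now computes $J$ to the required accuracy in time $2^{O(\sqrt b)}\,\text{poly}=2^{O(\sqrt{\log(1/\varepsilon)})}L^{O(1)}$. Finally, by (8), $V$ equals $J$ times the explicit factor $U^me^{\Phi(\boldsymbol\theta)}/D$. This factor lies between $2^{-\text{poly}}$ and $2^{\text{poly}}$, and can be evaluated to the required relative accuracy in polynomial time. ■

## F Proof of Lemma 6

**Proof:** By analytic continuation, the expansions (A3) hold along the paths in (3) for small $u$. Extend $u\mapsto f(a_j\pm\omega_\pm u)$ by zero beyond $\ell_j^\pm$. By (A1), its difference from the first $N$ terms of the expansion is then $O(u^{(N+1)/q-1})$ on the whole half-line. For $\beta,t>0$,

$$\omega_\pm\int_0^\infty(\omega_\pm u)^{\beta-1}e^{\pm i\omega_\pm ut}\,du=\Gamma(\beta)\,e^{\pm i\pi\beta/2}\,t^{-\beta}.$$

Integrating term by term yields

$$A_j(t)=p_j+\sum_{n=1}^N\Gamma(n/q)\Big(c_{jn}^+e^{i\pi n/(2q)}+c_{jn}^-e^{-i\pi n/(2q)}\Big)t^{-n/q}+O\big(t^{-(N+1)/q}\big).$$

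If $p_j>0$, we are done. Suppose that $p_j=0$ and that the expression in parentheses vanishes for every $n$. The coefficients $c_{jn}^\pm$ are real. So when $n/q$ is not an integer, both are zero. When $n/q=l$ is an integer, we get $c_{jn}^-=(-1)^{l-1}c_{jn}^+$.

The two one-sided expansions are then the same convergent power series in $z-a_j$. This contradicts the assumption that $a_j$ is singular. Hence some term is nonzero, and the first such term gives the claim. ■

## G Proof of Theorem 7

**Proof:** We assume throughout that $n$ is sufficiently large.

**The construction.** We select an ordered pair of singular points as follows.

- In class II, take the two leftmost singular points, in increasing order.
- In class III, take the atom, followed by a point with the smallest $\beta_j$ among the other singular points.
- In class IV, take the two leftmost atoms, in increasing order.

An increasing rational affine change of $Z$ preserves tameness and gives an equivalent problem. We may thus assume that the singular points form a set $\mathcal A\subset\mathbb Z\cap[-\Lambda,\Lambda]$, for an integer $\Lambda$, and that the selected pair is $(0,a)$. We index $A,p,c,\beta$ by the points of $\mathcal A$.

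Let $g=\lfloor\log_2n\rfloor$ in class III, and $g=1$ otherwise. Put $k=\lceil n/g\rceil$ and $\ell=2^g$. Pad the instance with zeros to $kg$ items, which multiplies the answer by a known power of two. Split the items into $k$ groups of size $g$, and let $w_{i1},\dots,w_{i\ell}$ be the subset sums of group $i$, listed with multiplicity. We must compute

$$\mathcal N=\#\Big\{(j_1,\dots,j_k):\ \sum_iw_{ij_i}=w\Big\}\le2^{2n}.$$

Below we use only that $w$ and the $w_{ij}$ are integers in $[0,n2^n]$.

Let $M=(\ell+1)\Lambda+1$ and $B=2^{C_1n}$, for a large integer constant $C_1$. We use $d=k\ell\le kn$ variables $Z_{ij}$, and set

$$B_i=BM^i,\qquad x_{ij}=B_i+w_{ij},\qquad\tau=a\Big(w+\sum_{i=1}^kB_i\Big),\qquad S=\sum_{i,j}x_{ij}Z_{ij}.$$

Since $k\log M=O(n)$, the weights and $\tau$ have $O(n)$ bits. Let $F$ be the distribution function of $S$.

The *phase* of an array $\sigma\in\mathcal A^{k\times\ell}$ is the integer

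$$\lambda(\sigma)=\sum_{i,j}x_{ij}\sigma_{ij}-\tau=B\sum_iM^i\Big(\sum_j\sigma_{ij}-a\Big)+\Big(\sum_{i,j}w_{ij}\sigma_{ij}-aw\Big).$$

The last bracket is smaller than $B$ in absolute value, and the coefficient of each $M^i$ is smaller than $M$ in absolute value. Therefore,

$$\lambda(\sigma)=0\iff\text{every row of }\sigma\text{ sums to }a,\ \text{ and }\ \sum_{i,j}w_{ij}\sigma_{ij}=aw.\tag{11}$$

Call an array of phase zero *pure* if each row has exactly one nonzero entry, which must then equal $a$. By (11), there are exactly $\mathcal N$ pure arrays.

**Class IV.** Here $\ell=2$, and two atoms sum to $a$ only if they are $0$ and $a$. So every array of atoms with phase zero is pure. By (5), for $0<h<1$,

$$F(\tau)-F(\tau-h)=(p_0p_a)^n\,\mathcal N+O(dh^\gamma).$$

Taking $h=2^{-cn}$ for a large constant $c$, we recover $\mathcal N$ from two calls with $b=O(n)$.

**Classes II and III: a finite difference.** Put $h=2^{-n}$ and let $r\in\{C_2k,C_2k+1\}$. The integer constant $C_2$ is chosen after $C_1$, and the parity of $r$ is chosen at the end. For large $n$ we have $rh\le1/2$. The oracle is used to evaluate

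$$\Delta=\sum_{l=0}^r(-1)^l\binom rl\,F\big(\tau+(r-2l)h\big).$$

The only possible atom of $S$ is $0$, and $|\tau|\ge B$. So $F$ is continuous at every query point $u$. At such a point, the inversion formula [7] reads $F(u)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-iut}\,\mathrm Ee^{itS}\big)\frac{dt}t$, as an improper integral. Applying the binomial theorem and (1), we get

$$\Delta=-\frac{2^r}\pi\operatorname{Im}\big((-i)^rJ\big),\qquad J=\sum_\sigma\int_0^\infty e^{i\lambda(\sigma)t}\,G_\sigma(t)\sin^r(ht)\,\frac{dt}t,\tag{12}$$

where $G_\sigma(t)=\prod_{i,j}A_{\sigma_{ij}}(x_{ij}t)$. The estimates below also show that each of these integrals converges. By (2), $|G_\sigma|\le C_0^d$ on $\Sigma$.

**Nonzero phases.** If $|\lambda(\sigma)|\ge1$, move the integral to the ray $t=(1\pm i\kappa/2)u$, $u>0$, with the sign of $\lambda(\sigma)$. Between the real axis and this ray,

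$$|e^{i\lambda(\sigma)t}\sin^r(ht)|\le\min\{1,(h|t|)^r\}\,e^{-|\operatorname{Im}t|/2},$$

because $|\sin z|\le\min\{1,|z|\}e^{|\operatorname{Im}z|}$ and $rh\le1/2$. The vertical segment at $\operatorname{Re}t=T$ thus contributes at most $2C_0^d/T$, so the move is valid. The integral is bounded by

$$C_0^d(2h)^r\int_0^\infty u^{r-1}e^{-\kappa u/4}\,du\le C_0^d\,(8rh/\kappa)^r.$$

For an array of phase zero, the integral over $[0,1]$ is at most $C_0^dh^r$. There are $s^d$ arrays, so all these contributions together are at most

$$E=(sC_0)^d\,(8rh/\kappa)^r.\tag{13}$$

**Zero phases.** Put

$$\beta=\beta_a+(\ell-1)\beta_0,\qquad\alpha=k\beta,\qquad\Pi=\big(c_ac_0^{\ell-1}\big)^k\prod_{i=1}^kB_i^{-\beta}.$$

The exponent $\beta>0$ does not depend on $n$, since $\ell=2$ in class II and $\beta_0=0$ in class III. We have $x_{ij}=B_i(1+O(n2^n/B))$. So by Lemma 6, for a pure array and $t\ge1$,

$$G_\sigma(t)=\Pi\,t^{-\alpha}\Big(1+O\big(dB^{-1/q}+dn2^n/B\big)\Big).$$

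In class II every array of phase zero is pure, because two singular points sum to $a$ only if they are $0$ and $a$.

In class III, an impure array of phase zero has a nonzero entry in every row, and $k+e$ nonzero entries in total, for some $e\ge1$. We bound its factors for $t\ge1$.

- The zero entries contribute at most $2p_0^{d-k-e}$ together.
- One nonzero entry in row $i$ contributes $O((B_it)^{-\beta})$, by the minimality of $\beta_a=\beta$.
- Each of the $e$ further nonzero entries contributes $O(B^{-\beta})$.

There are at most $(sd)^{k+e}$ such arrays, and $|\Pi|=|c_a|^kp_0^{d-k}\prod_iB_i^{-\beta}$. So for a constant $C'$ depending only on $\nu$, the impure arrays contribute at most

$$|\Pi|\,t^{-\alpha}\sum_{e\ge1}(C'd)^{k+e}B^{-\beta e}\le|\Pi|\,t^{-\alpha}\,2^{O(n)}B^{-\beta}.$$

Here we used $k\log d=O(n)$, which holds in class III with a constant independent of $C_1$.

In both classes we can now fix $C_1$ so that

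$$\Big|\sum_{\lambda(\sigma)=0}G_\sigma(t)-\mathcal N\,\Pi\,t^{-\alpha}\Big|\le2^{-3n}|\Pi|\,t^{-\alpha}\qquad(t\ge1).\tag{14}$$

**The main term does not cancel.** Take $C_2\ge\beta+1$, so that $r\ge\alpha+1$. For large $n$ we also have $\alpha\ge1$. Define

$$Q=\int_0^\infty t^{-\alpha-1}\sin^r(ht)\,dt,\qquad v_j=\int_{j\pi}^{(j+1)\pi}u^{-\alpha-1}|\sin u|^r\,du .$$

Since $(u+j\pi)/u\ge j+1$ for $0<u\le\pi$, we have $v_j\le v_0/(j+1)^2$. Hence $\sum_{j\ge1}v_j\le\frac23v_0$. Restricting to $[\pi/4,3\pi/4]$ gives $v_0\ge\pi^{-\alpha-1}2^{-r/2}$. For either parity of $r$, it follows that

$$Q\ge\tfrac13h^\alpha v_0\ge\tfrac13h^\alpha\pi^{-\alpha-1}2^{-r/2},\qquad\int_0^\infty t^{-\alpha-1}|\sin(ht)|^r\,dt\le5Q.\tag{15}$$

The part of $Q$ coming from $[0,1]$ is at most $h^r$. Combining (13), (14) and (15),

$$|J-\mathcal N\,\Pi Q|\le5\cdot2^{-3n}|\Pi|Q+E+\mathcal N|\Pi|h^r .$$

Recall that $d\le kn$ and $\log B_i=O(n)$. So there is a constant $C_3$, independent of $C_2$, such that for large $n$,

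$$|\Pi|Q\ge2^{-C_3kn-r},\qquad E+\mathcal N|\Pi|h^r\le2^{C_3kn-rn/2}.$$

We fix $C_2$ so large that the second bound is at most $2^{-3n}$ times the first. Then

$$J=\Pi Q\,(\mathcal N+\zeta),\qquad|\zeta|\le6\cdot2^{-3n}.\tag{16}$$

**Recovering the count.** By Lemma 6, the number $\big(A_a(B)A_0(B)^{\ell-1}\big)^k$ has the same argument as $\Pi$, up to $o(1)$. By Lemma 3, this argument can be approximated in polynomial time. The two parities of $r$ select the real and the imaginary part of $\Pi$, up to sign. We can therefore choose $r$ so that $|\operatorname{Im}((-i)^r\Pi)|\ge|\Pi|/2$. By (12) and (16),

$$\Delta=K\big(\mathcal N+O(2^{-3n})\big),\qquad K=-\frac{2^rQ}\pi\operatorname{Im}\big((-i)^r\Pi\big),\qquad|K|\ge2^{-O(kn)}.$$

The factor $K$ does not depend on $w$ or on the $w_{ij}$. To eliminate it, repeat the computation with $w=0$, $w_{i1}=0$, and $w_{ij}=1$ for $j>1$, for which the count is $1$. Since $\mathcal N\le2^{2n}$, the ratio of the two differences is $\mathcal N+O(2^{-n})$, and rounding gives $\mathcal N$.

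Oracle errors change each difference by at most $2^{r-b}$. This is below $2^{-3n}|K|$ for some $b=O(kn)$. Finally, $kn=n^2$ in class II and $kn=O(n^2/\log n)$ in class III, which completes the proof. ■

## H Proof of Theorem 2

**Proof:** The upper bounds are the four parts of Theorem 4 with $m=1$. In class III the atom has mass less than $1$, since there is a second singular point.

Counting subset-sum solutions is #P-hard. Any instance can be padded with zeros until the number of items is at least the bit length of all its numbers. So Theorem 7 gives #P-hardness in classes II–IV.

By the sparsification lemma [13], ETH excludes algorithms with time $2^{o(v)}$ for 3-SAT, where $v$ is the number of variables plus the number of clauses. The standard reduction to subset sum produces $O(v)$ numbers of $O(v)$ bits. Hence ETH excludes time $2^{o(n)}$ for the instances of Theorem 7.

With the precisions of that theorem, $\sqrt b=O(n)$ in class II, $\sqrt{b\log b}=O(n)$ in class III, and $b=O(n)$ in class IV. The number and the length of the queries are polynomial in $n$. Each running time in the last column of the table would therefore solve these instances in time $2^{o(n)}$, contradicting ETH. ■

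## I Examples: Distribution Details

All parameters below are rational. Between breakpoints, each density is built from exponentials, rational functions and rational powers. Its formula gives the extension required in (A1) for small $\kappa$, the evaluation in (A2), and the expansions in (A3).

**Class I:** The Gaussian, logistic and Student distributions have no singular point. The Laplace, gamma and Pareto distributions have one, and the densities proportional to $e^{-|z|^p}$, $p>0$, have at most one. A spike at $0$ with a Gaussian slab, or with a Laplace slab centered at $0$, also has just one.

**Class II:** This class contains the uniform, triangular and beta distributions, Gaussians conditioned on a bounded interval, and mixtures of two Laplace distributions with different centers. It also contains Huber's distribution, whose density is proportional to $e^{-z^2/2}$ for $|z|\le1$ and to $e^{1/2-|z|}$ otherwise. Its second derivative jumps at $\pm1$. Thus the Gaussian and Laplace posteriors are tractable, while this standard compromise between them is #P-hard.

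**Class III:** Examples are a spike at $0$ with a uniform slab, and a spike at $0$ with a Laplace slab centered elsewhere.

**Class IV:** Examples are a Gaussian clipped to a bounded interval, and every nondegenerate law on finitely many rational points.
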